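# Competitive analysis of general ranking tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who collects noisy pairwise comparisons of $n$ items may want the top $K$ items, an accurate full ranking, or a verdict on someone else's ranking. We ask how many more samples such tasks require when the comparison probabilities are unknown and are only assumed to satisfy strong stochastic transitivity (SST). For the top-$K$ problem, Chen, Gopi, Mao and Schneider showed that this competitive ratio is $\tilde\Theta(\sqrt n)$.

We show that if the true ranking is uniformly random, the ratio is $O(\sqrt{n\log n})$ for computing *any* function of the ranking. Moreover, a single ranking, found in polynomial time, answers every such question with at most about twice the error of the best algorithm that knows the probabilities. The same holds for its Kendall and footrule errors. In contrast, over all priors and loss functions the worst ratio is $\tilde\Theta(n^{3/2})$. If the ranking is promised to be one of $M\le 2^n$ candidates, the worst ratio is $\Theta(n\sqrt{\log M})$.

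## 1 Introduction

Pairwise comparisons from tournaments, surveys and crowdsourcing platforms are rarely used for just one purpose. The same data may serve to select winners, to publish a full table, to compare two groups of items, or to check an earlier ranking. The analyst usually does not know how noisy each comparison is. The SST model allows for this by assuming only that a better item does at least as well as a worse item against every opponent.

Chen, Gopi, Mao and Schneider [CGMS] measured the cost of this ignorance by competitive analysis. They compared an algorithm with an *oracle* that knows the matrix of comparison probabilities but not which item holds which rank. They proved that $\tilde O(\sqrt n)$ times the oracle's samples always suffice to find the top $K$ items, and that this is tight.

In this paper we ask whether the ratio $\sqrt n$ belongs to the top-$K$ problem or to the model. The argument of [CGMS] is specific to their problem. An oracle that finds the top $K$ items must be able to separate ranks $K$ and $K+1$, so it is enough to compete on pairs that the oracle can separate. A general question need not have a decisive pair. The oracle may learn a little about each of many pairs, and a great deal in total, and $\tilde O(\sqrt n)$ times as many samples are too few to reproduce this knowledge.

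We show that under the uniform prior used in [CGMS], this weak knowledge is of almost no use for computing any function of the ranking. Thus top-$K$ is, up to logarithms, the hardest question one can ask. This changes if the analyst has prior information about the ranking, or if the loss function is arbitrary. Either change can raise the exponent from $1/2$ to $3/2$, and no task raises it further.

### 1.1 Related Work

The statistical study of the SST model goes back to Shah et al. [SBGW], and Shah and Wainwright [SW] analyzed the counting algorithm for top-$K$ recovery. The closest work to ours is [CGMS]. We use their observation model, their comparison of two items through a *domination* problem, and their device of hiding the difference between two items in about $\sqrt n$ random columns. We know of no earlier competitive analysis of general tasks in this model.

Another line of work estimates a permuted monotone matrix, or its permutation, in Frobenius norm [MPW, LM, PCV]; see [CV] for a survey. At very low noise, Pilliat, Carpentier and Verzelen [PCV] find a minimax rate of $n^{3/2}$ times the noise variance for square matrices. Our general upper bound has its exponent for the same reason. Their results concern the worst-case value of one loss and make no comparison with an oracle. Competing with a test that knows the parameters appears in Feder and Merhav [FM], and using one estimate for many questions appears in the work of Acharya et al. [ADOS] on symmetric properties of distributions.

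Several of our tools have classical relatives. Lemma 5.2 resembles Witsenhausen's tensorization of maximal correlation [Wit], with symmetry in place of independence. Lemma 5.1 is a variant of the factorization of banded permutations [Str], and our factor $2$ is of the Cover–Hart type [CH]. Our lower bounds use soft covering [Wyn], moment matching as in tests of positivity [JN, BCG], and discrete laws with lognormal-type moments [Lei].

## 2 Preliminaries and Problem Setup

A ranking is a permutation $\pi\in S_n$, where $\pi(a)$ is the item of rank $a$ and $n\ge2$. A matrix $P\in[0,1]^{n\times n}$ is SST if $P_{ab}+P_{ba}=1$ for all $a,b$, and $P_{ac}\ge P_{bc}$ for all $c$ whenever $a<b$. As in [CGMS], one sample consists of independent Bernoulli variables $X_{ij}\sim\mathcal B(P_{\pi^{-1}(i),\pi^{-1}(j)})$, one for each $(i,j)\in[n]^2$. We write $\mathbb P^r_\pi$ for the law of $r$ samples.

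**Definition 2.1.** A *task* $T$ consists of a finite answer set $\mathcal Y$, a loss $\ell:\mathcal Y\times S_n\to[0,1]$, and a nonempty finite set $\mathcal M$ of priors on $S_n$. For a randomized algorithm $A$, let
$$\mathrm{err}(A,P,r)=\max_{\mu\in\mathcal M}\ \mathbb E_{\pi\sim\mu}\,\mathbb E_{X\sim\mathbb P^r_\pi}\,\ell(A(X),\pi),\qquad \mathrm{opt}(P,r)=\min_A\mathrm{err}(A,P,r).$$
The minimizer, which may depend on $P$, is the *oracle*.

We single out the following kinds of task.

- A task is *uniform* if its only prior is the uniform one.
- It is a *promise task* with $M$ candidates if its priors are $M$ point masses.
- It is a *question* if $\ell(y,\pi)=\mathbf 1[y\ne\phi(\pi)]$ for some $\phi:S_n\to\mathcal Y$.
- It is *Euclidean* if $\mathcal Y\subset\mathbb R^k$ and $\ell(y,\pi)=\|y-\phi(\pi)\|^2$ for some $\phi:S_n\to\mathcal Y$.

Every question is Euclidean: place the answers at the vertices of a regular simplex. After scaling, so are the Kendall distance (use the coordinates $\mathbf 1[\pi^{-1}(i)<\pi^{-1}(j)]$), the footrule distance and the number of mistakes in a top-$K$ set (use coordinates $\mathbf 1[\pi^{-1}(i)\le a]$). In all these examples $\|y-y'\|^2$ is itself a metric on $\mathcal Y$.

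**Definition 2.2.** The *competitive ratio* $\rho(T)$ is the infimum of those $\rho\ge1$ for which a single algorithm $A$ satisfies
$$\mathrm{err}(A,P,R)\le\mathrm{opt}(P,r)+\tfrac1{20}$$
for every SST matrix $P$ and all integers $r\ge1$ and $R\ge\rho r$.

**Remark.** Any smaller positive constant could replace $1/20$ in our results. For the top-$K$ problem the slack is immaterial, since random relabeling and a majority vote over three runs raise success probability $0.7$ above $3/4$. The lower bound of [CGMS] therefore gives $\rho=\Omega(\sqrt n/\log n)$ for that problem, for a suitable $K$.

We measure the distance between two ranks by
$$d(a,b)^2=\sum_{c}(\theta_{ac}-\theta_{bc})^2,\qquad\text{where }\theta_{ab}=\arcsin\sqrt{P_{ab}}.$$
This is a pseudometric. Since the columns of $\theta$ are monotone,
$$d(a,c)^2\ge d(a,b)^2+d(b,c)^2\qquad\text{for }a\le b\le c.\tag{1}$$
For $\tau\in S_n$, let $|\tau|_\infty=\max_a d(a,\tau a)$ and $|\tau|_2^2=\sum_a d(a,\tau a)^2$. Both $|\cdot|_\infty$ and $|\cdot|_2$ are subadditive and invariant under inversion. Below, $\mathrm{TV}$ is total variation distance and $\mathrm{BC}$ is the Bhattacharyya coefficient; Appendix A lists the facts we use about them.

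**Lemma 2.3.** For all $\pi,\tau$,
$$\mathrm{TV}(\mathbb P^r_\pi,\mathbb P^r_{\pi\tau})^2\le1-\mathrm{BC}(\mathbb P^r_\pi,\mathbb P^r_{\pi\tau})^2\le4r|\tau|_2^2 .$$

*Proof.* The first inequality is in Fact A.1. The middle term equals $1-\prod_{a,b}\cos^{2r}(\theta_{ab}-\theta_{\tau a,\tau b})$, which is at most $r\sum_{a,b}(\theta_{ab}-\theta_{\tau a,\tau b})^2$. Permuting the rows of $\theta$ by $\tau$ moves it by $|\tau|_2$ in Frobenius norm. So does permuting the columns, since $\theta_{ab}+\theta_{ba}$ is constant. The triangle inequality finishes the proof. ∎

## 3 Main Results

We use two algorithms. The first, $\mathcal A_{rank}$, is not told the task. It computes a ranking $\hat\pi$ from $R$ samples in $O(n^2R+n^3)$ operations. The second, $\mathcal A_{task}$, turns this ranking into an answer to a given task, and need not be efficient. Neither knows $P$ or $r$, and both take a failure parameter $\alpha$.

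**Theorem 3.1.** There is an absolute constant $C$ for which the following holds. Let $0<\varepsilon,\alpha\le\frac12$, let $L=\ln(n^2/\alpha)$, and let $R\ge C\varepsilon^{-2}(\sqrt{nL}+L)\,r$. Fix any SST matrix $P$ and any uniform task, and write $\mathrm{opt}=\mathrm{opt}(P,r)$.

1. If the task is Euclidean, then $\mathrm{err}(\mathcal A_{task},P,R)\le(1+\varepsilon)\,\mathrm{opt}+\alpha$.
2. If the task is Euclidean, the answer $\phi(\hat\pi)$ has error at most $(4+\varepsilon)\,\mathrm{opt}+\alpha$. The $4$ improves to $2$ when $\|y-y'\|^2$ is a metric on $\mathcal Y$.
3. If $\mathcal Y=S_n$ and $\ell$ is any pseudometric, then $\hat\pi$ has error at most $24\lceil\log_2n\rceil\,\mathrm{opt}+\alpha$.

In particular, every uniform question has $\rho(T)=O(\sqrt{n\log n})$.

The top-$K$ problem shows that this is tight up to logarithmic factors. Our second result shows that the hypotheses on both the prior and the loss are needed.

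**Theorem 3.2.** Every task has $\rho(T)=O(n^{3/2}\sqrt{\log n})$. Conversely, for large $n$, there are tasks of each of the following kinds with $\rho(T)\ge n^{3/2}e^{-O(\sqrt{\log n})}$:

1. deciding whether a given ranking is the true one, under a single non-uniform prior;
2. under the uniform prior, producing a ranking with at most a prescribed Kendall error, together with an estimate of that error.

For promise tasks we determine the worst ratio up to a constant factor.

**Theorem 3.3.** Every promise task with $M\ge2$ candidates has $\rho(T)=O(n\sqrt{\log M})$. For large $n$ and $2\le M\le2^n$, some yes/no question with at most $M$ candidates has $\rho(T)=\Omega(n\sqrt{\log M})$.

Taking $M=2^n$, the worst ratio over all tasks lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\sqrt{\log n})$. All our lower bounds use matrices with entries in $[\frac14,\frac34]$.

### 3.1 Main Techniques and Overview

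In Section 4 we show that $\hat\pi=\pi\tau$, where the error $\tau$ is independent of $\pi$ and $|\tau|_\infty^2=\tilde O(\sqrt n/R)$. This reduces every task to a statement about the oracle alone: how much worse does it do if its samples come from $\pi\tau$ rather than $\pi$?

Lemma 2.3 bounds the damage in terms of $|\tau|_2^2\le n|\tau|_\infty^2$, which leads to the ratio $n^{3/2}$. In Section 5 we remove the factor $n$ for uniform Euclidean tasks. Although $\mathbb P^r_\pi$ and $\mathbb P^r_{\pi\tau}$ may be nearly singular for every $\pi$, no single statistic has a noticeably different mean under the two laws for a typical $\pi$. We prove this by factoring $\tau$ into three involutions and using Fourier analysis on the Boolean cube associated with each.

In Section 6 we prove the remaining upper bounds. The main point is that the distance between two rankings is witnessed by two matchings of inverted pairs, and these can be chosen without knowing $P$.

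In Section 7 we prove the lower bounds, using instances with $\Theta(n)$ nearly tied pairs. The oracle adds up a bias of about $n^{-1/2}$ or more from each informative pair. An algorithm that does not know $P$ cannot tell how to weight the pairs.

## 4 Reducing a task to the stability of the oracle

### 4.1 A statistic for domination

Suppose two coins with biases $p$ and $q$ are each tossed $R$ times, with empirical frequencies $\hat p$ and $\hat q$. Define
$$Z=\sqrt R\,\big(\arcsin\sqrt{\hat p}-\arcsin\sqrt{\hat q}\big),\qquad W=\operatorname{sign}(Z)\,(1+Z^2),$$
with $\operatorname{sign}(0)=0$, and let $x=R(\arcsin\sqrt p-\arcsin\sqrt q)^2$.

**Lemma 4.1.** There is a constant $C_0$ such that, for any $N$ independent pairs of coins with $p_j\ge q_j$ and any $L\ge1$, with probability at least $1-e^{-L}$,
$$\sum_jW_j\ge\frac1{69}\sum_jx_j-C_0(\sqrt{NL}+L).$$

*Proof.* Consider one pair, and let $D=Z-\sqrt x$. By Fact A.2, $\Pr[|D|\ge s]\le4e^{-s^2/4}$, so $\mathbb ED^2\le16$. We show that $W\ge x/69+\zeta$, where $\mathbb E\zeta=0$ and $|\zeta|=O(1+D^2)$. The lemma then follows from Bernstein's inequality (Fact A.4).

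*Case 1: $x\ge68$.* For $a\ge0$ and real $s$ we have $(a+s)|a+s|\ge a^2/2-s^2$. Hence
$$W\ge Z|Z|-1\ge x/2-D^2-1\ge x/4+(\mathbb ED^2-D^2).$$

*Case 2: $x<68$.* Here $|W|\le137+2D^2$, so we can take $\zeta=W-\mathbb EW$ once we show $\mathbb EW\ge x/69$. Let $F(u,v)$ be the probability that the two coins show $u$ and $v$ heads. By antisymmetry,
$$\mathbb EW=\sum_{u>v}W(u,v)\,\big(F(u,v)-F(v,u)\big).$$
Each difference is nonnegative because $p(1-q)\ge q(1-p)$, and each $W(u,v)$ is at least $1$. So $\mathbb EW$ is at least the total variation distance between $F$ and its transpose. By Fact A.1, this is at least $1-e^{-x}\ge x/(1+x)\ge x/69$. ∎

For items $i\neq j$, let $W_{ij}$ be the sum over $l\in[n]$ of the statistic $W$ for the coins $X_{il}$ and $X_{jl}$. Then $W_{ji}=-W_{ij}$. If $i$ and $j$ have ranks $a<b$, Lemma 4.1 applies to $W_{ij}$ with $\sum_l x_l=R\,d(a,b)^2$.

### 4.2 The ranking algorithm

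**Algorithm 1** ($\mathcal A_{rank}$).

1. Let $L=\ln(n^2/\alpha)$ and $t=C_0(\sqrt{nL}+L)$.
2. Draw an arc $i\to j$ whenever $W_{ij}>t$. If this digraph has a cycle, delete all arcs.
3. Repeatedly remove a uniformly random vertex among those with no incoming arc. Output the order of removal as $\hat\pi$.

Let $\mathcal C$ be the set of topological orders of the digraph. Put
$$\mathcal T=\{\omega^{-1}\omega':\omega,\omega'\in\mathcal C\},\qquad \hat\tau=\pi^{-1}\hat\pi,\qquad \Delta^2=138\,t/R.$$
Call the run *good* if $W_{\pi(a),\pi(b)}\ge R\,d(a,b)^2/69-t$ for all $a<b$.

**Lemma 4.2.** The joint law of $\hat\tau$, $\mathcal T$ and the indicator of a good run does not depend on $\pi$. The run is good with probability at least $1-\alpha$. In a good run, $\hat\tau\in\mathcal T$, and $|\tau|_\infty\le2\Delta$ for every $\tau\in\mathcal T$.

*Proof.* Index the samples by ranks instead of items. The resulting array has a law that does not depend on $\pi$. Since the algorithm commutes with relabeling, running it on this array gives the output $\hat\tau$ and the set $\pi^{-1}\mathcal C$, and hence the same set $\mathcal T$. Goodness is also a property of this array. This proves the first claim. The second follows from Lemma 4.1 and a union bound.

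In a good run, every arc points from a better item to a worse one, and any two items whose ranks are at distance more than $\Delta$ are joined by an arc. Thus $\pi\in\mathcal C$ and $\hat\tau\in\mathcal T$. By subadditivity, it remains to show that $|\tau|_\infty\le\Delta$ whenever $\pi\tau\in\mathcal C$.

The order $\pi\tau$ puts the item of true rank $\tau a$ in position $a$. If $\tau a>a$, then some item of true rank $b\le a$ is placed after position $a$. There can be no arc from $\pi(b)$ to $\pi(\tau a)$, so by (1), $d(a,\tau a)\le d(b,\tau a)\le\Delta$. The case $\tau a<a$ is symmetric. ∎

### 4.3 From a ranking to an answer

**Algorithm 2** ($\mathcal A_{task}$).

1. Run $\mathcal A_{rank}$ and compute $\mathcal T$.
2. Using only $\mathcal T$ and the task, choose a randomized rule $f:S_n\to\mathcal Y$ that minimizes
$$\max_{\mu\in\mathcal M,\ \tau\in\mathcal T}\ \mathbb E_{\pi\sim\mu}\,\ell(f(\pi\tau),\pi).$$
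3. Output $f(\hat\pi)$.

Let $A$ be the oracle for $P$ and $r$. Its error when the samples come from a perturbed ranking is
$$e(\tau)=\max_{\mu\in\mathcal M}\ \mathbb E_{\pi\sim\mu}\,\mathbb E_{X\sim\mathbb P^r_{\pi\tau}}\,\ell(A(X),\pi).$$

**Lemma 4.3.** $\mathrm{err}(\mathcal A_{task},P,R)\le\alpha+\max\{e(\tau):|\tau|_\infty\le2\Delta\}$.

*Proof.* Fix $\mu$, and condition on a good run and on $(\hat\tau,\mathcal T)$. By Lemma 4.2, $\pi$ still has law $\mu$, and $\hat\tau\in\mathcal T$. The conditional expected loss is therefore at most the minimum in step 2. One of the competing rules is "given $\omega$, draw $X\sim\mathbb P^r_\omega$ and return $A(X)$", whose value is $\max_{\tau\in\mathcal T}e(\tau)$. ∎

## 5 Tasks with a uniform prior

In this section $\pi$ is uniform. For $g:S_n\to\mathbb R^k$ we write $g_\tau(\pi)=g(\pi\tau)$ and $\|g\|_{L^2}^2=\mathbb E\|g(\pi)\|^2$. The map $g\mapsto g_\tau$ is an isometry.

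### 5.1 A dimension-free stability bound

We count the identity as an involution.

**Lemma 5.1.** If $|\tau|_\infty\le\delta$, then $\tau=\iota_1\iota_2\iota_3$ for involutions with $|\iota_1|_\infty,|\iota_2|_\infty\le\delta$ and $|\iota_3|_\infty\le2\delta$.

*Proof.* Let $a_1=1$, and let $a_{k+1}$ be the first rank after $a_k$ at distance more than $\delta$ from it, as long as there is one. These are the left endpoints of intervals $B_1,B_2,\dots$ that partition $[n]$. By (1), each interval has diameter at most $\delta$, and ranks in nonadjacent intervals are more than $\delta$ apart. So $\tau$ sends each rank to its own interval or to an adjacent one.

Hence $\tau$ sends as many ranks from $B_k$ to $B_{k+1}$ as from $B_{k+1}$ to $B_k$. Pair these ranks off for every $k$, and let $\iota_3$ exchange each pair. If $a\in B_k$ is paired with $b\in B_{k+1}$, then $d(a,b)\le d(a,\tau a)+d(\tau a,b)\le2\delta$.

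The permutation $\tau\iota_3$ preserves every interval. Each of its cycles is a product of two reflections of that cycle. So $\tau\iota_3=\iota_1\iota_2$ for two involutions that preserve every interval. ∎

Fix an involution $\iota$. Its disjoint transpositions $s_1,s_2,\dots$ generate a group $\Gamma$, which we identify with a Boolean cube having coordinates $h_l\in\{\pm1\}$ and characters $\chi_S(h)=\prod_{l\in S}h_l$. We generate the uniform ranking as $\pi=\pi_0h$, with $\pi_0\in S_n$ and $h\in\Gamma$ independent and uniform, and let $X\sim\mathbb P^r_\pi$.

For $s\in\Gamma$, let $s\cdot X$ denote the samples with their items relabeled by $\pi_0s\pi_0^{-1}$. This relabeling carries $\mathbb P^r_{\pi_0h}$ to $\mathbb P^r_{\pi_0sh}$. Therefore, given $\pi_0$,
$$(sh,\ s\cdot X)\text{ has the same law as }(h,X).\tag{2}$$

Now let $A$ be any randomized algorithm that takes $r$ samples and has finitely many possible outputs in $\mathbb R^k$. Put
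$$g(\pi)=\mathbb E[A\mid\pi],\qquad V=\mathbb E\|A-g(\pi)\|^2 .$$

**Lemma 5.2.** If $\iota$ is an involution with $|\iota|_\infty\le\delta$ and $r\delta^2\le1/16$, then $\|g_\iota-g\|_{L^2}\le8\delta\sqrt{rV}$.

*Proof.* Condition on $\pi_0$, and let $f_S(X)=\mathbb E[\chi_S(h)\mid X]$.

We first show that the functions $f_S$ are orthogonal. By (2), $s\cdot X$ has the same law as $X$, and $f_S(s\cdot X)=\chi_S(s)f_S(X)$. If $S\ne S'$, choose $s$ with $\chi_S(s)\chi_{S'}(s)=-1$. Then $\mathbb Ef_Sf_{S'}=-\mathbb Ef_Sf_{S'}=0$.

Next we bound their norms. Let $S\neq\emptyset$ and $l\in S$. Revealing all coordinates of $h$ except $h_l$ can only increase the second moment of a conditional expectation, so
$$\mathbb Ef_S^2\le\mathbb E\big[\mathbb E[h_l\mid X,h_{-l}]^2\big]\le4r|s_l|_2^2\le8r\delta^2=:\kappa .$$
The second inequality uses Fact A.3 and Lemma 2.3.

The Fourier coefficients of $h\mapsto g(\pi_0h)$ are $\hat g(S)=\mathbb E[A\chi_S(h)]=\mathbb E[Af_S]$. For $S\ne\emptyset$ the function $f_S$ has mean zero. Bessel's inequality, applied to each coordinate of $A-\mathbb EA$, therefore gives
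$$F:=\sum_{S\ne\emptyset}\|\hat g(S)\|^2\le\kappa\,\mathbb E\|A-\mathbb EA\|^2=\kappa\,(F+V_{\pi_0}),$$
where $V_{\pi_0}=\mathbb E[\|A-g(\pi)\|^2\mid\pi_0]$. Since $\kappa\le\frac12$, we get $F\le2\kappa V_{\pi_0}$. By Parseval,
$$\mathbb E_h\|g(\pi_0h\iota)-g(\pi_0h)\|^2\le4F\le64\,r\delta^2V_{\pi_0}.$$
Averaging over $\pi_0$ proves the lemma. ∎

Lemmas 5.1 and 5.2 and the triangle inequality give the bound we need.

**Corollary 5.3.** If $r|\tau|_\infty^2\le1/64$, then $\|g_\tau-g\|_{L^2}\le32\,|\tau|_\infty\sqrt{rV}$.

### 5.2 Euclidean losses

*Proof of Theorem 3.1, parts 1 and 2.* Choose $C$ so that $\eta:=64\Delta\sqrt r\le\varepsilon/2$. Let $A$ be the oracle, define $g$ and $V$ as above, and let $b=\|g-\phi\|_{L^2}$. Then $\mathrm{opt}=b^2+V$.

Fix $\tau$ with $|\tau|_\infty\le2\Delta$. By Corollary 5.3, $\|g_\tau-g\|_{L^2}\le\eta\sqrt V$. Hence
$$e(\tau)=\|g_\tau-\phi\|_{L^2}^2+V\le(b+\eta\sqrt V)^2+V\le(1+\eta+\eta^2)\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}.$$
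Part 1 now follows from Lemma 4.3.

For part 2, Lemma 4.2 shows that it suffices to bound $\|\phi_\tau-\phi\|^2_{L^2}$ for each such $\tau$. Passing through $g_\tau$ and $g$,
$$\|\phi_\tau-\phi\|_{L^2}^2\le(2b+\eta\sqrt V)^2\le(4+\eta^2)\,\mathrm{opt}.$$
If squared distance is a metric on $\mathcal Y$, draw $X\sim\mathbb P^r_{\pi\tau}$ and take expectations in
$$\|\phi(\pi\tau)-\phi(\pi)\|^2\le\|\phi(\pi\tau)-A(X)\|^2+\|A(X)-\phi(\pi)\|^2 .$$
This gives the bound $\mathrm{opt}+e(\tau)\le(2+\varepsilon)\,\mathrm{opt}$. ∎

### 5.3 Arbitrary metric losses

*Proof of Theorem 3.1, part 3.* Let $k=\lceil\log_2n\rceil$. By Lemmas 4.2 and 5.1, it suffices to prove $\mathbb E\ell(\pi\iota,\pi)\le8k\,\mathrm{opt}$ for every involution with $|\iota|_\infty\le4\Delta$. Define $\Gamma$ as above and condition on $\pi_0$. Let $e_0$ be the conditional error of the oracle. The function $N(s)=\mathbb E_h\,\ell(\pi_0hs,\pi_0h)$ is subadditive on $\Gamma$.

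Draw $h'$ from the posterior of $h$ given $X$, and let $\xi=hh'$. By (2), $\xi$ is independent of $h$. Both $\pi_0h$ and $\pi_0h'$ are at expected distance $e_0$ from the oracle's answer, so $\mathbb EN(\xi)\le2e_0$.

The laws of $\xi$ and $\xi s_l$ are those of $h'$ given $h=\mathrm{id}$ and given $h=s_l$. By Lemma 2.3, their total variation distance is at most $4\Delta\sqrt{8r}\le\frac12$. Their pointwise minimum is thus an $s_l$-invariant part of the law of $\xi$, of mass at least $\frac12$.

Let $\zeta$ be a product of $k$ independent copies of $\xi$. Its law has an $s_l$-invariant part of mass at least $1-2^{-k}$, so $\mathrm{TV}(\zeta,\zeta s_l)\le1/n$. There are at most $n/2$ generators, so $\mathrm{TV}(\zeta,\zeta s)\le\frac12$ for every $s\in\Gamma$. Consequently
$$N(s)\le\mathbb EN(\zeta)+\mathbb EN(\zeta s)\le2\,\mathbb EN(\zeta)+\tfrac12\max N .$$
It follows that $\max N\le4\,\mathbb EN(\zeta)\le8ke_0$. Now average over $\pi_0$. ∎

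## 6 General tasks and promise tasks

*Proof of the upper bound in Theorem 3.2.* If $|\tau|_\infty\le2\Delta$, Lemma 2.3 gives $e(\tau)\le\mathrm{opt}(P,r)+4\Delta\sqrt{nr}$. Take $\alpha=1/40$. The last term is at most $1/40$ once $R/r$ exceeds a constant times $n^{3/2}\sqrt{\log n}$. Apply Lemma 4.3. ∎

With few candidates we can do better by adding up the statistics $W_{ij}$ over many pairs. These pairs must be disjoint, so that the statistics are independent.

**Lemma 6.1.** For any rankings $\pi,\pi'$ there are two matchings $E_1,E_2$ on the items, not depending on $P$, with the following properties. In every matched pair $(i,j)$, the ranking $\pi$ puts $i$ above $j$ and $\pi'$ puts $j$ above $i$. Moreover, for every SST matrix,
$$|\pi^{-1}\pi'|_2^2\le\sum_{k=1}^2\ \sum_{(i,j)\in E_k}d(\pi^{-1}(i),\pi^{-1}(j))^2 .$$

*Proof.* Let $a_i=\pi^{-1}(i)$ and $a_i'=\pi'^{-1}(i)$, so that the left side is $\sum_id(a_i,a_i')^2$. Let $I_i$ be the open real interval between $a_i$ and $a_i'$. Say that $i$ *falls* if $a_i'>a_i$ and *rises* if $a_i'<a_i$. Every half-integer lies in equally many intervals of falling items and of rising items.

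Process the falling items in decreasing order of $a_i'$, and put $x_i=a_i'-\frac12$. Assign to $i$ a rising item $f(i)$ whose interval contains $x_i$, and which differs from $f(i')$ for every earlier $i'$ with $x_i\in I_{i'}$. The count above shows that this is possible. An earlier interval that misses $x_i$ is disjoint from $I_i$. So items with the same value of $f$ have disjoint intervals.

For each $j$ in the range of $f$, let $i$ be the member of $f^{-1}(j)$ with the smallest $a_i$, and put $(i,j)$ in $E_1$. These pairs are disjoint. They are inverted as required, because $a_i<x_i<a_j$ and $a_j'<x_i<a_i'$. All intervals of items in $f^{-1}(j)$ lie in $[a_i,a_j]$, so (1) gives
$$\sum_{i'\in f^{-1}(j)}d(a_{i'},a_{i'}')^2\le d(a_i,a_j)^2 .$$
This accounts for the falling items. The mirror-image construction gives $E_2$ for the rising items. ∎

*Proof of the upper bound in Theorem 3.3.* Let $L=\ln(160M)$ and $t=C_0(n\sqrt L+L)$. Since $M\le n!$, we have $t=O(n\sqrt{\log M})$. The algorithm discards a candidate $\pi'$ if, for some candidate $\omega$, one of the two matchings $E$ for $(\omega,\pi')$ has $\sum_{(i,j)\in E}W_{ij}>t$. It then answers according to a distribution on $\mathcal Y$ that minimizes the largest expected loss over the surviving candidates.

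Let $\pi$ be the true ranking. Apply Lemma 4.1 to the at most $4M$ matchings for ordered pairs of candidates that include $\pi$, each oriented according to $\pi$. Each involves at most $n^2$ independent pairs of coins. All the resulting bounds hold with probability at least $1-\frac1{40}$. In that case $\pi$ survives, and by Lemma 6.1 every survivor $\pi'$ has $|\pi^{-1}\pi'|_2^2\le276\,t/R$.

If $R/r$ exceeds a suitable constant times $t$, Lemma 2.3 then gives $\mathrm{TV}(\mathbb P^r_\pi,\mathbb P^r_{\pi'})\le\frac1{40}$. So the distribution of the oracle's answer under $\pi$ has expected loss at most $\mathrm{opt}(P,r)+\frac1{40}$ at every survivor. The distribution chosen by the algorithm satisfies the same bound, in particular at $\pi$. ∎

## 7 Hardness of general tasks

Throughout this section $n$ is large, $m=\lfloor n/3\rfloor$, the oracle has $r=n^3$ samples, and the competing algorithm has $R\ge r$ samples.

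### 7.1 A family of hard instances

For $l\le m$, call ranks $2l-1$ and $2l$ *twins*. Call ranks $2m+1,\dots,3m$ *judges*. Give rank $a$ the level $v(a)=\lceil a/2\rceil$ if $a\le2m$, and $v(a)=a-m$ otherwise. Start from the matrix
$$P^0_{ab}=\frac12+\frac{v(b)-v(a)}{8n},$$
and write $p_{lj}=P^0_{2l,\,2m+j}$. For $z\in[0,1]^{m\times m}$, form $P^z$ by setting
$$P^z_{2l-1,\,2m+j}=p_{lj}+\delta_{lj},\qquad P^z_{2l,\,2m+j}=p_{lj}-\delta_{lj},\qquad \delta_{lj}=z_{lj}\sqrt{\frac{p_{lj}(1-p_{lj})}{4R}},$$
and adjusting the transposed entries to match. No entry moves by more than $1/(4\sqrt R)\le1/(32n)$. Hence $P^z$ is SST, with entries in $[\frac14,\frac34]$.

For $\sigma\in\{\pm1\}^m$, let $\pi_\sigma$ be the permutation that exchanges $2l-1$ and $2l$ exactly when $\sigma_l=-1$. Let *block $l$* consist of the comparisons between items $2l-1,2l$ and the judges, in both directions. Under $\pi_\sigma$, its law depends only on $(\sigma_lz_{lj})_j$. The comparisons outside the blocks depend on neither $\sigma$ nor $z$.

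A *sparse row of amplitude $u$* is a row of $z$ whose entries are independently $u$ with probability $m^{-1/2}$, and $0$ otherwise. For $x\in[-1,1]$, let $H^x$ be the law of $R$ samples of block $l$ when row $l$ is such a random row and $\sigma_lu=x$. We suppress $l$ in the notation.

**Lemma 7.1.** We have $\chi^2(H^{\pm1}\|H^0)\le5$. For any random variables $U,U'$ with values in $[-1,1]$,
$$\mathrm{TV}(\mathbb EH^{U},\mathbb EH^{U'})\le2\sup_{k\ge1}|\mathbb EU^k-\mathbb EU'^k| .$$

*Proof.* Let $\Lambda^x=dH^x/dH^0$. For one toss of a coin of bias $p$, the likelihood ratios of the biases $p+\delta$ and $p+\delta'$ have inner product $1+\delta\delta'/(p(1-p))$. Each judge contributes $4R$ tosses, and lies in the support of two independent sparse rows with probability $1/m$. Hence $\mathbb E_{H^0}\Lambda^x\Lambda^y=\Psi(xy)$, where
$$\Psi(s)=\Big(1+\tfrac1m\big((1+\tfrac s{4R})^{4R}-1\big)\Big)^m=\sum_k\Psi_ks^k .$$
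The coefficients $\Psi_k$ are nonnegative, and $\Psi(1)\le e^{e-1}<6$. This gives the first claim. The squared $L^2(H^0)$ distance between the densities of the two mixtures is $\sum_k\Psi_k(\mathbb EU^k-\mathbb EU'^k)^2$, which gives the second. ∎

Call a row *$u$-strong* if at least $\sqrt m/2$ of its entries are at least $u$. A sparse row of amplitude at least $u$ is $u$-strong with probability $1-e^{-\Omega(\sqrt m)}$.

**Lemma 7.2.** There is a constant $c_0>0$ with the following property. Suppose row $l$ is $u$-strong and
$$1/n\le b\le c_0\min\big(1,\ um^{1/4}\sqrt{r/R}\big).$$
Then an algorithm that knows $z$ can compute, from $r$ samples of block $l$, a sign $y_l$ with $\mathbb Ey_l=b\sigma_l$.

*Proof.* Consider the judges $j$ with $z_{lj}\ge u$, and sum $X_{2l-1,\,2m+j}-X_{2l,\,2m+j}$ over these judges and over all samples. There are at least $r\sqrt m/2$ independent bounded terms. When $\sigma_l=1$, each has mean at least $u/(3\sqrt R)$ and variance in $[\frac38,\frac12]$. By the Berry–Esseen theorem, for a suitable $c_0$, the sign of the sum has mean at least
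$$2c_0\min\big(1,um^{1/4}\sqrt{r/R}\big)-O(n^{-3/2})\ge b .$$
This mean is known to the algorithm, and it is negated when $\sigma_l=-1$. Break ties at random, and replace the sign by a fair coin with the probability that makes the mean exactly $b\sigma_l$. ∎

### 7.2 Proving hardness for promise tasks

*Proof of the lower bound in Theorem 3.3.* Let $c_1=10^{-3}$. We may assume $\ln M\le(c_1/128)^2m$, since reducing $M$ to this range changes $\log M$ by at most a constant factor. Put $N=\lfloor M/2\rfloor$ and $w=c_1\sqrt{(\ln M)/m}$. Then $wm\to\infty$ and $\ln M\le wm/128$.

Consider the following experiment.

1. Draw a code $\sigma^1,\dots,\sigma^N\in\{\pm1\}^m$ with independent entries, each equal to $1$ with probability $\frac34$.
2. Draw $i\in[N]$ uniformly. Independently for each $l$, make row $l$ of $z$ a sparse row of amplitude $1$ with probability $w$ if $\sigma^i_l=1$, and with probability $3w$ if $\sigma^i_l=-1$. All other rows are zero.
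3. Draw a uniform sign $B$, and let the true ranking be $\pi_{B\sigma^i}$.

The candidates are the rankings $\pi_{\pm\sigma^{j}}$ for $j\in[N]$, and the question asks for the sign.

*The samples hide $B$.* Given the code, $i$ and $B=1$, the blocks are independent. According to the sign of $\sigma^i_l$, block $l$ has law
$$G_+=(1-w)H^0+wH^1\qquad\text{or}\qquad G_-=(1-3w)H^0+3wH^{-1}.$$
The average of these laws over the code is
$$\bar G=\tfrac34G_++\tfrac14G_-=(1-\tfrac32w)H^0+\tfrac34w\,(H^1+H^{-1}),$$
which is unchanged when $H^1$ and $H^{-1}$ are exchanged. Both $G_\pm-\bar G$ are multiples of $G_+-G_-$, by factors of modulus less than $1$. Since $\bar G\ge\frac12H^0$, Lemma 7.1 gives $\chi^2(G_\pm\|\bar G)\le2(4w\sqrt5)^2=160w^2$.

Now consider the law of all the blocks given only the code and $B=1$. Its $\chi^2$ divergence from the product of the laws $\bar G$ is an average over pairs of indices $(i,i')$. The terms with $i\ne i'$ have expectation zero over the code. So the expected divergence is at most
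$$\frac{(1+160w^2)^m-1}{N}\le\frac{3\,(M^{160c_1^2}-1)}{M}\le480c_1^2,$$
where we used $M^x-1\le xM$ for $x\in[0,1]$. The same holds for $B=-1$. Thus the expected total variation distance between the two cases is at most $0.022$.

*The oracle finds $B$.* Let $S$ be the set of $1$-strong rows with $\sigma^i_l=1$. Call the outcome *regular* if $|S|\ge wm/2$ and $\sum_{l\in S}\sigma^{j}_l\ge|S|/4$ for every $j\in[N]$. The first condition holds with probability $1-o(1)$. For $j\ne i$, the codeword $\sigma^j$ is independent of $S$. So by Hoeffding's inequality, the second condition then fails with probability at most $Me^{-wm/64}=o(1)$.

For a regular outcome, apply Lemma 7.2 to the rows in $S$ with $b=40/\sqrt{|S|}$. This is allowed when $R/r$ is at most a small constant times $\sqrt m\cdot wm=c_1m\sqrt{\ln M}$. Under every candidate, $\sum_{l\in S}y_l$ has variance at most $|S|$, and its mean has the correct sign and modulus at least $10\sqrt{|S|}$. Hence $\mathrm{opt}(P^z,r)\le0.01$.

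By Markov's inequality we can fix a code for which both the total variation distance and the probability of an irregular outcome are at most $0.1$. Since a regular outcome exists, no codeword is the negative of another, and the question is well defined. Every algorithm errs with probability at least $0.45$ in the experiment. It therefore errs with probability at least $0.35$ on some candidate and some $P^z$ with $\mathrm{opt}(P^z,r)\le0.01$. ∎

### 7.3 Proving hardness for a single prior

In Section 7.2 the matrix was correlated with the ranking, which is not possible for a task with a single prior. Instead we make weak evidence about one ranking look like stronger evidence about a random perturbation of it.

**Lemma 7.3.** There are a constant $\beta\in(0,\frac1{10})$, a number $u=e^{-O(\sqrt{\log n})}$ and distributions $\mathcal Z_0,\mathcal Z_1$ for $z$ with the following properties. Here $\xi\in\{\pm1\}^m$ has independent entries of mean $\beta$ and is independent of $z$.

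1. Under both distributions, at least $m/3$ rows are $u$-strong with probability $1-o(1)$.
2. For every $\sigma$, the law of $R$ samples with $z\sim\mathcal Z_0$ and ranking $\pi_\sigma$ is within total variation $O(m^{-2})$ of the law with $z\sim\mathcal Z_1$ and ranking $\pi_{\sigma\xi}$.

*Proof.* For $i\in\{0,1\}$, let $j$ be a random integer of parity $i$, drawn with probability $8^{-j^2}/N_i$. The normalizing constants satisfy $N_0\ge1$ and $\frac14\le N_1\le0.26$. Completing the square gives
$$\mathbb E_i\,64^{jk}=8^{k^2}\,N_{(i+k)\bmod2}\,/\,N_i .$$
Thus the even moments of $64^j$ agree for the two parities. Every odd moment for $i=0$ is $\beta=(N_1/N_0)^2$ times the corresponding moment for $i=1$.

Let $J=\lceil2\sqrt{\log_8m}\rceil$. Put $U_i=64^{j-2J}$ if $j\le J$, and $U_i=0$ otherwise. Without this truncation, $U_0$ and $\xi_1U_1$ would have the same moments of every order. For $1\le k\le J$ we have $2k(j-2J)\le j^2/4$, so truncation changes the $k$th moment by at most
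$$4\sum_{j>J}8^{-j^2+2k(j-2J)}\le4\sum_{j>J}8^{-3j^2/4}=O(m^{-3}).$$
For $k>J$, both truncated moments are at most $64^{-J^2}\le m^{-3}$.

Under $\mathcal Z_i$, let the rows be independent sparse rows whose amplitudes are independent copies of $U_i$. Lemma 7.1, summed over the $m$ blocks, gives property 2. With probability at least $\frac12-o(1)$ we have $0\le j\le J$, and then $U_i\ge u:=64^{-2J}$. This gives property 1. ∎

*Proof of the lower bounds in Theorem 3.2.* Call $z$ *regular* if it has at least $s=\lceil m/3\rceil$ rows that are $u$-strong. Let $b=630/\sqrt m$, and let $R/r$ be a small constant times $u^2m^{3/2}$. For regular $z$, Lemma 7.2 gives the oracle independent signs $y_l$ of mean $b\sigma_l$ on $s$ rows. It uses fair coins for the other rows. Note that $bs\ge210\sqrt m$.

*Part 1.* The prior chooses the identity with probability $\frac12$, and $\pi_\xi$ otherwise. The question is whether the ranking is the identity. The event that $\pi_\xi$ is the identity has probability $o(1)$.

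The sum $\sum_ly_l$ has mean $bs$ in the first case and $\beta bs$ in the second, with variance at most $m$ in both. So $\mathrm{opt}(P^z,r)\le0.01$ for regular $z$. On the other hand, by Lemma 7.3, any algorithm errs with probability at least $\frac12-o(1)$ either on the identity with $z\sim\mathcal Z_0$, or on $\pi_\xi$ with $z\sim\mathcal Z_1$. Hence its error is at least $\frac14-o(1)$ for some regular $z$.

*Part 2.* Let $\mathrm{inv}$ denote the number of pairs on which two rankings disagree. The task is to output a ranking $\tilde\pi$ and an integer $E\in[0,n^2]$. The loss is $0$ if
$$\mathrm{inv}(\tilde\pi,\pi)\le\tfrac m2-100\sqrt m\qquad\text{and}\qquad|E-\mathrm{inv}(\tilde\pi,\pi)|\le10\sqrt m,$$
and $1$ otherwise.

Write the uniform ranking as $\pi_0\pi_\sigma$, where $\pi_0$ lists each pair of twins in increasing order of labels. Then $\sigma$ is uniform and independent of $\pi_0$. If $y\in\{\pm1\}^m$ records how $\tilde\pi$ orders the twins, then
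$$\mathrm{inv}(\tilde\pi,\pi_0\pi_\sigma)=k_0+\tfrac12\big(m-\langle y,\sigma\rangle\big),\tag{3}$$
where $k_0\ge0$ counts the other inversions and does not depend on $\sigma$.

The average entries of two rows of $P^z$ on different levels differ by at least $1/(16n)$. So by Hoeffding's inequality, the oracle finds $\pi_0$ by counting wins, with probability $1-e^{-\Omega(n^2)}$. It then orders the twins by the signs $y_l$. The quantity $\langle y,\sigma\rangle$ has the known mean $bs$ and variance at most $m$. Reporting $E=\lfloor(m-bs)/2\rfloor$ shows that $\mathrm{opt}(P^z,r)\le0.02$ for regular $z$.

Now run any algorithm with $z\sim\mathcal Z_1$ and a uniform ranking $\pi_0\pi_{\sigma'}$. Draw $\xi$ independently, and put $\sigma=\sigma'\xi$. Then $\sigma$ is uniform and independent of $\xi$, and $\sigma'=\sigma\xi$. By Lemma 7.3, the joint law of $\pi_0\pi_\sigma$ and the samples is within $o(1)$ of the joint law of the true ranking and the samples under $\mathcal Z_0$.

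Suppose the output has loss $0$ for $\sigma'$. By (3), $\langle y,\sigma'\rangle\ge200\sqrt m$. Given everything except $\xi$, the quantity $\langle y,\sigma\rangle$ has mean $\beta\langle y,\sigma'\rangle$ and variance at most $m$. So with probability at least $0.99$, the values of (3) at $\sigma$ and $\sigma'$ differ by at least $85\sqrt m$, and the output has loss $1$ for $\sigma$.

The algorithm's success probabilities under $\mathcal Z_0$ and $\mathcal Z_1$ therefore sum to at most $1.01+o(1)$. Hence its error is at least $0.48$ for some regular $z$. ∎

**Remark.** The same instances show that the factor $\sqrt n$ in Theorem 3.1 is needed even to approximate the oracle's Kendall error within a constant factor. Let every row be sparse with amplitude $\frac18$. By Lemma 7.1, any algorithm misorders each pair of twins with probability at least $\frac14$, and so makes $\Omega(n)$ inversions in expectation. If $R/r=o(\sqrt n)$, the sum in the proof of Lemma 7.2 has the correct sign with probability $1-o(1)$, and the oracle makes $o(n)$.

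## A Probability Preliminaries

For distributions $F,G$ on a finite set, $\mathrm{BC}(F,G)=\sum_x\sqrt{F(x)G(x)}$. The following facts are standard.

**Fact A.1.** The coefficient $\mathrm{BC}$ is multiplicative over products and is unchanged by passing to a sufficient statistic. For coins of biases $p$ and $q$ it equals $\cos\gamma\le e^{-\gamma^2/2}$, where $\gamma=\arcsin\sqrt p-\arcsin\sqrt q$. Moreover,
$$1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2},\qquad \mathrm{KL}\ge-2\ln\mathrm{BC},\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.$$

**Fact A.2.** If $\hat p$ is the empirical frequency in $R$ tosses of a coin of bias $p$, then
$$\Pr\big[\sqrt R\,|\arcsin\sqrt{\hat p}-\arcsin\sqrt p|\ge s\big]\le2e^{-s^2}.$$
This is the relative-entropy form of the Chernoff bound, combined with $\mathrm{KL}\ge\gamma^2$ from Fact A.1.

**Fact A.3.** Let $B$ be a uniform sign, and let $X$ have law $F$ or $G$ according to $B$. Then $\mathbb E\big[\mathbb E[B\mid X]^2\big]\le1-\mathrm{BC}(F,G)^2$.

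*Proof.* The left side equals $1-\sum_x\frac{2FG}{F+G}$. By Cauchy–Schwarz, $\mathrm{BC}^2\le\sum_x\frac{2FG}{F+G}\cdot\sum_x\frac{F+G}2$, and the last sum is $1$. ∎

**Fact A.4** (Bernstein's inequality). Let $\zeta_1,\dots,\zeta_N$ be independent with mean zero, and suppose $\Pr[|\zeta_j|\ge s]\le Ke^{-s/K}$ for all $j$ and all $s\ge0$. Then there is a constant $C_K$ such that, for all $L\ge1$,
$$\Pr\Big[\sum_j\zeta_j<-C_K(\sqrt{NL}+L)\Big]\le e^{-L}.$$
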